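# From Counting to Isomorphic Symmetry in Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted decentralised POMDPs (DecPOMDPs) come with two symmetries, counting and isomorphism, of which the second is regarded as much stricter. This paper asks whether it remains stricter once hidden states may be added. We consider finite horizons, local policies, and normalised products of real-valued potentials. We show that (i) every counting model converts into an isomorphic model with the same agents and maximum expected utility, and with returns larger by a factor of at most $1+\varepsilon$. Its size and horizon are polynomial for fixed numbers of partitions, actions, and observations. The agents send reports during extra rounds, and lying never pays. (ii) Without reports or extra rounds, the utility of every policy can be preserved. The optimal worst-case factor is then a power of a signed de Finetti norm of the sensor, and is exponential in the number of agents. (iii) With policy-independent reports but no extra rounds, it is polynomial for fixed horizon, partition count, and observation sets, and we determine its order. The lower bounds concern conditionally independent sensors, which covers all isomorphic models with one partition.

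## 1 INTRODUCTION

Braun et al. [2022] describe two ways in which a large team of agents can be symmetric. In a *counting* model, transitions, rewards, and the sensor depend only on how many agents of each type perform an action or receive an observation. In an *isomorphic* model, these functions moreover factorise into copies of one small table. Count-conversion turns every isomorphic model into a counting model. The converse fails on a given state space, since altering one entry of a table destroys the factorisation. Isomorphic models have therefore been treated as the simpler and less expressive class.

However, the state is hidden from the agents, so a modeller is free to enlarge it. The question is whether count-conversion can be reversed with this freedom, and at what cost. Besides size, the relevant cost is the factor by which returns grow, which we call the *price*. If returns are normalised to $[-1,1]$, a solver has to be more accurate by this factor on the converted model.

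This paper contributes (i) a conversion of transitions and rewards at price $1+\varepsilon$, (ii) matching upper and lower bounds for converting the sensor when the agents keep their original timeline, and (iii) a protocol that converts any counting model at price $1+\varepsilon$ in polynomially many steps. For one partition of $n\ge3$ agents with binary observations and horizon $\tau\ge2$, the results are as follows, where $\beta_n\sim\sqrt{\pi n/2}$.

| Conversion | What is added | Worst-case price |
|---|---|---|
| Silent | Hidden states, one final step | $2^{\Theta(n\tau)}$ |
| With reports | Also a report with each action | $\beta_n^{\tau-1}$, up to a factor $O(\tau)$ |
| Interactive | Also extra rounds | At most $1+\varepsilon$ |

The first price remains $2^{\Omega(\sqrt n)}$ if utilities only have to be preserved up to a constant error.

Among later work on these models, Karabulut and Braun [2026] make counting models tractable in the number of agents by counting policies, and Wang and Lawry [2026] separate counting symmetry from factorisation within a given model. We know of no earlier conversion from counting to isomorphic models, but several of our tools are borrowed:

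- Auxiliary variables are known to make log-linear models more expressive [Buchman and Poole, 2015, Montúfar et al., 2015].
- Exchangeable laws are signed mixtures of i.i.d. laws [Janson et al., 2016, Leonetti, 2018], with a norm that can be exponential [Janson, 2018]. Moving signs into an estimator is standard in quasi-probability simulation [Pashayan et al., 2015].
- Exchangeable laws are also dominated by mixtures of i.i.d. laws, up to a polynomial factor [Christandl et al., 2009].
- The static reduction of Witsenhausen [1988] makes observations independent by moving a likelihood ratio into the reward. That reward must read the observations, which a DecPOMDP reward cannot do. Section 3.3 obtains them from audited reports.
- The protocol combines slotted random access [Roberts, 1975], the one-time pad [Shannon, 1949], and deterrence by random checks [Aumann and Lindell, 2010].

Section 2 fixes the models and collects facts about symmetric laws. Section 3 presents the conversions and lower bounds, followed by a discussion. Section 4 concludes.

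## 2 BACKGROUND AND NOTATION

### 2.1 COUNTING AND ISOMORPHIC MODELS

A model $M$ has $N$ agents in $K$ partitions $I_1,\dots,I_K$ of sizes $n_k$. Agents in $I_k$ have finite sets $A_k$ of actions and $O_k$ of observations. The model also has a finite state set $S$ with a prior, functions $T$, $R$, $\Omega$, a discount $\gamma$, and a horizon $\tau\ge2$. We write $L=\tau-1$ and $m=\max_k|O_k|$.

At step $t\in\{0,\dots,L\}$, the agents receive a joint observation $\mathbf o_t\sim\Omega(\cdot\mid s_t)$ if $t\ge1$. They choose a joint action $\mathbf a_t$, and the state moves to $s_{t+1}\sim T(\cdot\mid s_t,\mathbf a_t)$. The *return* is $\sum_t\gamma^tR(s_t,\mathbf a_t)$.

A joint policy $\pi$ gives each agent a map from its own observation histories to actions. As in Karabulut and Braun [2026], agents of one partition may use different maps, and no agent sees a histogram. The expected return is $U_M(\pi)$, and its maximum is $\mathrm{MEU}(M)$. The *scale* $\|M\|$ is the largest absolute return along a *feasible* sequence of states and joint actions, meaning one to which the prior and $T$ give positive probability. We assume $\|M\|>0$.

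Let $H_A$ and $H_O$ be the sets of $K$-tuples of action and observation histograms, viewed as integer vectors. Their sizes are polynomial in $N$ for fixed $K$, $A_k$, and $O_k$.

**Definition 1.** *A model is* counting *if $T$, $R$, and $\Omega$ are invariant under permuting agents within partitions. With $D=I_1\times\dots\times I_K$, it is* isomorphic *if there are real tables $\bar T\ge0$, $\bar R$, $\bar\Omega\ge0$ such that*

$$T(s'\mid s,\mathbf a)\propto\prod_{x\in D}\bar T(s',s,\mathbf a_x),\qquad R(s,\mathbf a)=\sum_{x\in D}\bar R(s,\mathbf a_x),\qquad \Omega(\mathbf o\mid s)\propto\prod_{x\in D}\bar\Omega(\mathbf o_x,s),$$

*where $\mathbf a_x$ and $\mathbf o_x$ are the entries of the $K$ agents in $x$.*

Braun et al. [2022] leave the normalisation implicit. Section 3.5 shows that without it, agents in a partition of size at least two cannot influence the state.

A *product law* has the form $Q(\mathbf o)=\prod_k\prod_{i\in I_k}q_k(o_i)$ for distributions $q_k$ on $O_k$. A sensor is *independent* if every $\Omega(\cdot\mid s)$ is a product law. Each agent of $I_k$ occurs in $|D|/n_k$ tuples, so such a sensor is isomorphic with $\bar\Omega=\prod_kq_k^{n_k/|D|}$. For $K=1$, every isomorphic sensor is independent.

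### 2.2 RESULTS ON SYMMETRIC LAWS

A law on joint observations is *symmetric* if it is invariant under permutations within partitions.

**Definition 2.** *For a symmetric law $P$, with $Q_j$ ranging over product laws, let*

$$\sigma(P)=\min\Big\{\sum_j|c_j| : P=\sum_jc_jQ_j\Big\},\qquad \delta(P)=\min\Big\{\sum_jc_j : c_j\ge0,\ P\le\sum_jc_jQ_j\Big\}.$$

*For a counting model, $\sigma(M)$ and $\delta(M)$ are the maxima over its laws $\Omega(\cdot\mid s)$.*

The following facts are standard, and we include proofs for completeness.

**Lemma 1.**

1. *Both minima are attained with at most $|H_O|+1$ terms, and $1\le\delta(P)\le\sigma(P)\le(2e)^N$.*
2. *Some function $\psi$ has $E_P\psi=\sigma(P)$ and $|E_Q\psi|\le1$ for all product laws $Q$. Some function $\psi\ge0$ has $E_P\psi=\delta(P)$ and $E_Q\psi\le1$ for all product laws $Q$.*
3. *For fixed $K$ and $O_k$, $\max_P\delta(P)=\Theta\big(\prod_kn_k^{(|O_k|-1)/2}\big)$. For one partition of $n$ agents with two observations, this maximum is $\beta_n\sim\sqrt{\pi n/2}$.*

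*Proof.* (1) By inclusion–exclusion, a uniformly random arrangement of symbols $z_1,\dots,z_n$ has law
$$\frac1{n!}\sum_{\emptyset\ne J\subseteq\{1,\dots,n\}}(-1)^{n-|J|}\,|J|^n\,q_J^{\otimes n},$$
where $q_J$ is the empirical distribution of $(z_i)_{i\in J}$. The absolute coefficients sum to at most $2^nn^n/n!\le(2e)^n$. Products over partitions and mixtures give the bound on $\sigma$, and show that product laws span the $|H_O|$-dimensional space of symmetric functions. Compactness and Carathéodory's theorem give the minima. Dropping negative terms gives $\delta\le\sigma$, and comparing total masses gives $\delta\ge1$.

(2) In the space of symmetric functions, $P/\sigma(P)$ lies on the boundary of the convex hull of all $\pm Q$. Take a supporting functional. Likewise, $P/\delta(P)$ lies on the boundary of the closed convex set of functions dominated by a mixture of product laws. This set is downward closed, so a supporting functional is nonnegative. In both cases, rescale it to have maximum $1$ on the set.

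(3) For $h\in H_O$, let $Q_h$ be the product law with $q_k=h_k/n_k$, and let $1/\beta(h)$ be its probability of producing $h$. No product law produces $h$ with higher probability, so the uniform law on arrangements of $h$ has $\delta\ge\beta(h)$. Conversely, if $P(h)$ is the probability of $h$ under $P$, then $P\le(\max\beta)\sum_hP(h)Q_h$. Hence $\max\delta=\max\beta$. Finally,
$$\beta(h)=\prod_k\frac{\prod_z\varphi(h_k(z))}{\varphi(n_k)},\qquad \varphi(j)=\frac{j!\,e^j}{j^j}\sim\sqrt{2\pi j}.$$
The sequence $\varphi$ is log-concave, so balanced histograms maximise $\beta$. $\square$

## 3 CONVERTING COUNTING DECPOMDPS

We first specify what a conversion has to preserve.

**Definition 3.** *A* conversion *of a counting model $M$ is an isomorphic model $\hat M$ with an independent sensor, the same agents and partitions, and $\mathrm{MEU}(\hat M)=\mathrm{MEU}(M)$. Its* price *is $\|\hat M\|/\|M\|$.*

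*It is a conversion* with reports *if it has the observation sets $O_k$, action sets $A_k\times Y_k$, and horizon at least $\tau$, and if one joint policy $\rho$ for the $Y_k$-components satisfies $U_{\hat M}(\pi,\rho)=U_M(\pi)$ for all $\pi$. Here agents take a fixed action from step $\tau$ on. The conversion is* silent *if every $Y_k$ is a singleton.*

### 3.1 TRANSITIONS AND REWARDS

Call a model *staged* if its states form layers $S_0,\dots,S_w$ that are visited in order, $\gamma=1$, and its only reward is a *payoff* $r(s)$ in the last layer. That layer is absorbing, shows a fixed observation, and ignores actions. The horizon is $w+1$, and the scale is at most $\max|r|$.

**Lemma 2.** *Every counting model $M$ has a staged counting version with $w=\tau$, the same utilities, at most $2|S|$ states per layer, and $\max|r|\le\|M\|$. Layers $1,\dots,L$ use the sensor laws of $M$.*

*Proof.* For a state $s$ reachable at step $t$, let $z^-_t(s)$ and $z^+_t(s)$ be the least and greatest discounted reward collected before step $t$ on a feasible sequence with $s_t=s$. Layer $t$ consists of the pairs $(s,z)$ with $z\in\{z_t^-(s),z_t^+(s)\}$, and the sensor reads only $s$.

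From $(s,z)$ under $\mathbf a$, draw $s'$ from $T$. The number $z+\gamma^tR(s,\mathbf a)$ is collected on a feasible sequence ending in $s'$, so it lies between $z^-_{t+1}(s')$ and $z^+_{t+1}(s')$. Round it randomly to one of these two values, preserving its mean. With $r(s,z)=z$, the expected payoff equals the expected return. $\square$

**Lemma 3.** *Let $M$ be a staged counting model with an independent sensor, and let $\varepsilon>0$. There is a staged isomorphic model with an independent sensor and the same actions, observations, horizon, and utilities. Its layers are larger by a factor of at most $2|H_A|$, and $\max|r|$ is larger by a factor of at most $1+\varepsilon$.*

*Proof.* We first make transitions positive. Add a hidden sign $b$, initially $+1$. With probability $1-\theta$, a transition proceeds as before and keeps $b$. With probability $\theta$, it jumps to a uniformly random pair of a next-layer state and a sign. Pay $b\,r(s)/(1-\theta)^w$. After a jump, the final sign is uniform and independent of the rest of the run, so such runs contribute zero. Utilities are thus unchanged. Choose $\theta>0$ with $(1-\theta)^{-w}\le1+\varepsilon$.

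Now $p(y\mid s,h)>0$ for every state $s$ outside the last layer, every state $y$ of the next layer, and every $h\in H_A$. The matrix $(\lambda^{-|g-h|^2})_{g,h\in H_A}$ tends to the identity as $\lambda\to\infty$. For large $\lambda$, there are therefore positive numbers $c_{s,y,g}$ with
$$\sum_{g\in H_A}c_{s,y,g}\,\lambda^{-|g-h|^2}=p(y\mid s,h)\qquad\text{for all } s,y,h.$$
Split each $y$ into copies $(y,g)$, which all observe, move, and pay like $y$. For one action $a_k$ per partition, set
$$\bar T\big((y,g),s,a_1,\dots,a_K\big)=\Big(c_{s,y,g}\,\lambda^{-|g|^2+2\sum_kn_kg_k(a_k)}\Big)^{1/|D|},$$
and set $\bar T=0$ for targets outside the next layer. For a joint action with histogram $h$, the product over $D$ is
$$c_{s,y,g}\,\lambda^{-|g|^2+2\langle g,h\rangle}=\lambda^{|h|^2}\,c_{s,y,g}\,\lambda^{-|g-h|^2}.$$
Summing over $g$ gives $\lambda^{|h|^2}p(y\mid s,h)$, and normalisation removes the first factor. In the last layer, use $\bar T(s',s,\cdot)=\mathbf 1[s'=s]$ and $\bar R=r/|D|$. $\square$

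So a counting model with an independent sensor has a silent conversion of price $1+\varepsilon$. Any larger price is due to the sensor.

### 3.2 SILENT CONVERSION

**Theorem 1.** *For every $\varepsilon>0$, every counting model $M$ has a silent conversion with horizon $\tau+1$, $O(\tau|S||H_O||H_A|)$ states, and price at most $(1+\varepsilon)\,\sigma(M)^{L}$.*

*Proof.* Apply Lemma 2 and put $\sigma=\sigma(M)$. For each state $s$ in layers $1,\dots,L$, write $\Omega(\cdot\mid s)=\sum_jc_{s,j}Q_{s,j}$ with $\sum_j|c_{s,j}|=\sigma$, adding two cancelling terms if necessary. Add to the state an index $j$ and a sign $b$, initially $+1$.

On entering $s$, draw $j$ with probability $|c_{s,j}|/\sigma$, multiply $b$ by the sign of $c_{s,j}$, and emit observations from $Q_{s,j}$. Pay $\sigma^Lb\,r$. For any fixed sequence of original states and observations, summing over the indices restores the factors $\Omega(\mathbf o_t\mid s_t)$. So all utilities are preserved. The new sensor is independent, and Lemma 3 applies. $\square$

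A conversion might conceivably do better by abandoning the original states and rewards. One family of models rules this out.

For a symmetric law $P$, let $M_P$ be the counting model with actions $\pm1$, sensor law $P$ in every state, and $\gamma=1$, whose return is the product of all actions of all agents. Its state holds the time and the product so far, and $\|M_P\|=1$.

Let $\hat M$ be a conversion with reports of $M_P$, possibly a silent one, and let $X$ be its return. For $\mathbf a\in\{\pm1\}^{N\times L}$, let $\chi(\mathbf a)$ be the product of the entries. Write $E^{\mathbf a}$ for expectation in $\hat M$ when the agents report by $\rho$, play $+1$ at step $0$, and then play $\mathbf a$ whatever they observe. Write $\operatorname{avg}$ for a uniform average.

**Lemma 4.** *For every function $\psi$ on joint observations,*
$$(E_P\psi)^L=\operatorname*{avg}_{\mathbf a}\ \chi(\mathbf a)\,E^{\mathbf a}\Big[X\prod_{t=1}^L\psi(\mathbf o_t)\Big].$$

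*Proof.* For an observation sequence $\mathbf u=(\mathbf u_1,\dots,\mathbf u_L)$, put $g(\mathbf a,\mathbf u)=E^{\mathbf a}\big[X\,\mathbf 1[\mathbf o_{1:L}=\mathbf u]\big]$. Given maps $f_{i,t}$ from observations to $\pm1$, let agent $i$ play $+1$ at step $0$ and $f_{i,t}(o_{i,t})$ at step $t$. The probability of a run depends on the policy only through the actions taken on that run. Equality of utilities therefore reads
$$\sum_{\mathbf u}P^{\otimes L}(\mathbf u)\,\chi(f(\mathbf u))=\sum_{\mathbf u}g(f(\mathbf u),\mathbf u).$$
Fix $\mathbf v$, multiply by $\chi(f(\mathbf v))$, and average over all $f$. If $u_{i,t}\ne v_{i,t}$ for some $i,t$, the uniform sign $f_{i,t}(v_{i,t})$ is independent of the remaining factors, and the term for $\mathbf u$ vanishes. Hence
$$P^{\otimes L}(\mathbf v)=\operatorname*{avg}_{\mathbf a}\chi(\mathbf a)\,g(\mathbf a,\mathbf v).$$
Multiply by $\prod_t\psi(\mathbf v_t)$ and sum over $\mathbf v$. $\square$

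**Theorem 2.** *For every symmetric law $P$, every silent conversion of $M_P$ has price at least $\sigma(P)^L$.*

*Proof.* Take the first function $\psi$ of Lemma 1(2). Under $E^{\mathbf a}$, no action depends on an observation. Given the state sequence, $X$ is thus fixed, and the $\mathbf o_t$ are independent with product laws. So $|E^{\mathbf a}[X\prod_t\psi(\mathbf o_t)]|\le\|\hat M\|$, and Lemma 4 gives the claim. $\square$

The *parity law* for one partition of $n$ agents is uniform on the vectors in $\{\pm1\}^n$ with product $+1$. Under this law, $E[o_1\cdots o_k]$ is $1$ for $k\in\{0,n\}$ and $0$ otherwise.

**Corollary 2.1.** *For one partition of $n\ge3$ agents with binary observations, the worst-case price of silent conversion is $2^{\Theta(n\tau)}$.*

*Proof.* Let $\sum_kc_kz^k$ be the Chebyshev polynomial of degree $n$, and put $\psi(\mathbf o)=\sum_kc_k\,o_1\cdots o_k$. Under a product law with mean $z$, the mean of $\psi$ is the value of that polynomial at $z$, which lies in $[-1,1]$. Under the parity law it is $c_0+c_n\ge2^{n-1}-1$. Hence the parity law has $\sigma\ge2^{n-1}-1$. Theorems 1 and 2 and Lemma 1(1) complete the proof. $\square$

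Allowing a constant error does not make the price polynomial. To show this, we use a bound of Ehlich–Zeller and Rivlin–Cheney as stated by Nisan and Szegedy [1994]. Suppose a real polynomial $p$ satisfies $b_1\le p(j)\le b_2$ for $j=0,\dots,J$ and $|p'(x)|\ge c$ for some $x\in[0,J]$. Then $\deg p\ge\sqrt{cJ/(c+b_2-b_1)}$.

**Theorem 3.** *Let $P$ be the parity law for $n\ge8$ agents, $\tau=2$, and $J=\lfloor n/8\rfloor$. Let $\hat M$ have the actions and observations of $M_P$ and an independent sensor. If $|U_{\hat M}(\pi)-U_{M_P}(\pi)|\le1/6$ for all $\pi$, then $\|\hat M\|\ge\frac16\,3^{\sqrt{J/6}}$.*

*Proof.* Fix $k$ and $\xi\in\{\pm1\}^n$. Let all agents play $+1$ at step $0$. At step $1$, let agent $i$ play $\xi_io_i$ if $i\le k$ and $\xi_i$ otherwise. Multiply the utility by $\chi(\xi)$ and average over $\xi$. In $M_P$, this gives $\mathbf 1[k\in\{0,n\}]$.

In $\hat M$, fix $\mathbf o$ and substitute the joint action $\mathbf a$ for $\xi$. Since $\chi(\xi)=\chi(\mathbf a)\,o_1\cdots o_k$, the average is
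$$\operatorname*{avg}_{\mathbf a}\chi(\mathbf a)\,E^{\mathbf a}[X\,o_1\cdots o_k]=\sum_sw_sz_s^k.$$
Here $z_s\in[-1,1]$ is the mean observation in state $s$, and $w_s=\operatorname{avg}_{\mathbf a}\chi(\mathbf a)E^{\mathbf a}\big[X\mathbf 1[s_1=s]\big]$. Thus $\sum_s|w_s|\le\|\hat M\|$.

Take $k=n-2j$ for $j=0,\dots,J$. States with $z_s=0$ contribute nothing. If $|z_s|=e^{-y}$, then $z_s^k=\pm e^{-ny}e^{2jy}$, with a sign independent of $j$. Replacing $e^{2jy}$ by its Taylor polynomial of degree $d$ changes this value by at most
$$e^{-3ny/4}\,\frac{(ny/4)^{d+1}}{(d+1)!}\le3^{-(d+1)}.$$
We obtain a polynomial $p$ of degree at most $d$ with
$$|p(j)-\mathbf 1[j=0]|\le\tfrac16+\|\hat M\|\,3^{-(d+1)}\qquad(j=0,\dots,J).$$
Let $d=\lceil\sqrt{J/6}\rceil-1$. If $\|\hat M\|\le3^{d+1}/6$, this error is at most $1/3$. The quoted bound with $c=1/3$ and $b_2-b_1=5/3$ then gives $d\ge\sqrt{J/6}$, a contradiction. $\square$

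### 3.3 CONVERSION WITH REPORTS

If the environment knew the observation histogram, it could reweight runs without using signs. It can ask the agents, but they may gain by lying. The remedy is an occasional step in which all agents of a partition see the same symbol. The environment then knows the right answer, while no single agent can recognise the test.

**Theorem 4.** *For every $\varepsilon>0$, every counting model $M$ has a conversion with reports with $Y_k=O_k$, horizon $\tau+1$, and price at most $4(1+\varepsilon)\,mL\,\delta(M)^L$. Its number of states is polynomial in $N$, $\tau$, $|S|$ for fixed $K$, $A_k$, $O_k$. Moreover, $U_{\hat M}(\pi,\rho')\le U_M(\pi)$ for all $\pi$ and all report policies $\rho'$.*

*Proof.* Apply Lemma 2, and put $\delta=\delta(M)$ and $B=\delta^L\|M\|$. For each state $s$, choose a mixture $\mu_s$ of at most $|H_O|+1$ product laws with $\Omega(\cdot\mid s)\le\delta\mu_s$. Let $\alpha_s=\Omega(\cdot\mid s)/(\delta\mu_s)$, with $0/0=0$. This is a symmetric function with values in $[0,1]$.

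The model draws a hidden mode, which is $0$ with probability $1/2$ and is each of $1,\dots,L$ with probability $1/(2L)$. Step $0$ is unchanged and ignores reports. A step $t\in\{1,\dots,L\}$ has one of two forms.

- If $t$ is not the mode, the state holds a random component of $\mu_s$, which emits the observations. Given reports $\mathbf y$, the run continues according to $T$ with probability $\alpha_s(\mathbf y)$. Otherwise it stops with payoff $0$.
- If $t$ is the mode, the state holds a uniform symbol $z_k\in O_k$ for each $k$ and shows it to all of $I_k$. The run stops with payoff $-4mLB$ if some agent reports a symbol other than the one shown, and with payoff $0$ otherwise.

A run that never stops pays $2\delta^Lr$. A stopped run shows a fixed observation and carries its payoff to the last layer. This is a staged counting model with an independent sensor.

Let $\rho$ report the current observation. Since $\mu_s\alpha_s=\Omega(\cdot\mid s)/\delta$, the policy $(\pi,\rho)$ has utility $U_M(\pi)$.

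Now consider $(\pi,\rho')$. Let $e_t$ be the probability, given mode $0$, that the run reaches step $t$ without stopping and the first lie occurs there. The runs of $(\pi,\rho')$ and $(\pi,\rho)$ can be coupled to agree until the first lie. Payoffs in mode $0$ lie in $[-2B,2B]$, so this mode contributes a gain of at most $2B\sum_te_t$.

Before step $t$, modes $0$ and $t$ behave identically. So in mode $t$, with probability at least $e_t$, step $t$ is reached and some agent would lie about some symbol. That symbol is shown to it with probability at least $1/m$. The expected penalty is therefore at least
$$\sum_t\frac1{2L}\cdot\frac{e_t}{m}\cdot4mLB=2B\sum_te_t,$$
which cancels the gain. Lemma 3 completes the conversion. $\square$

**Theorem 5.** *For every symmetric law $P$, every conversion with reports of $M_P$ has price at least $\delta(P)^L$, whatever its report sets $Y_k$.*

*Proof.* Take the nonnegative function $\psi$ of Lemma 1(2). Given the past and the current state, $\mathbf o_t$ has a product law. Conditioning successively gives $E^{\mathbf a}\prod_t\psi(\mathbf o_t)\le1$. Since $|X|\le\|\hat M\|$, Lemma 4 gives $\delta(P)^L\le\|\hat M\|$. $\square$

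**Corollary 5.1.** *For fixed $K$, observation sets, and horizon, the worst-case price of conversion with reports is $\Theta\big(\prod_kn_k^{L(|O_k|-1)/2}\big)$.*

*Proof.* Combine Theorems 4 and 5 with Lemma 1(3). $\square$

### 3.4 INTERACTIVE CONVERSION

The price in Theorem 5 still grows exponentially with the horizon. We now remove it by using extra rounds. Repeating rejected steps of Section 3.3 does not work directly, because rejected observations can reveal the state. Instead, the environment serves the agents one at a time, encrypting each observation with a private random symbol supplied by its recipient.

**Construction.** Let $0<\zeta\le1$, and start from the staged version of $M$. Identify each $O_k$ with a subset of $\mathbb Z_m$. The new observation set is $Y=\mathbb Z_m\cup\{\bot\}$, and the new action sets are $A_k\times Y$. Put
$$\eta=\frac{\zeta}{4mN},\qquad G=\Big\lceil\frac1\eta\ln\frac{4L}\zeta\Big\rceil,\qquad \ell=\Big\lceil eN\ln\frac{4NL}\zeta\Big\rceil.$$

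Step $0$ is unchanged. Each step $t\in\{1,\dots,L\}$ becomes a *block* of $G$ *windows*. A window has $\ell$ rounds of two steps, followed by a closing step.

In each round, an agent first observes a *ticket* $y\in Y$ and reports, and then observes an *announcement* $c\in Y$. The agent is *served* once it has seen, in the current window, a round with $y\ne\bot$ and $c\ne\bot$. At the first such round, it *decodes* $c-y$. Its *honest* report is its ticket if it is not yet served, and $\bot$ otherwise.

Until a real window has occurred in a block, each window is secretly *real* with probability $\eta$ and is otherwise a *decoy*.

- **Real window.** The environment draws the histograms of a sample from $\Omega(\cdot\mid s_t)$ and stores them as $K$ urns. Tickets are independent, equal to $\bot$ with probability $1-1/N$, and otherwise uniform on $\mathbb Z_m$. Suppose exactly one report $y$ differs from $\bot$, it comes from $I_k$, and urn $k$ is not empty. Then the environment removes a random symbol $z$ from that urn and announces $y+z$ to everyone. In all other cases it announces $\bot$.

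  If all urns are empty at the end, the closing step shows $0$. The $A_k$-components played at that step form $\mathbf a_t$, the state moves to $s_{t+1}$, and the rest of the block is idle. If some urn is not empty, the run stops with payoff $0$.

- **Decoy.** The environment runs the same rounds internally for $N$ honest virtual agents, except that each announcement other than $\bot$ is a fresh uniform symbol. Every real agent is shown the tickets and announcements of virtual agent $1$. A dishonest report stops the run with payoff $-(1+\zeta)B$, where $B$ is defined below. The closing step shows $\bot$.

A block without a real window stops the run with payoff $0$. Idle and stopped steps show $\bot$ and ignore actions.

Under honest reports, an unserved agent is served in a round of a real window with probability at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{eN}$. The probability $p$ that a block completes does not depend on the state, and
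$$1-p\le e^{-\eta G}+Ne^{-\ell/(eN)}\le\frac{\zeta}{2L}.$$
So $p^{-L}\le1+\zeta$. A run that completes all blocks pays $r(s_\tau)/p^L$, and we set $B=\|M\|/p^L$. Call this model $M'$.

Every state of $M'$ either emits independent tickets or shows one symbol to everyone. Transitions depend on actions only through histograms. So $M'$ is a staged counting model with an independent sensor.

An agent's *view* of a window is its sequence of tickets and announcements there. Let $\Lambda$ be the law of the view in a decoy.

**Lemma 5.** *Suppose all reports are honest.*

1. *In a real window, given the entire past, each agent's view has a law bounded pointwise by $m\Lambda$.*
2. *The utility in $M'$ is an average of utilities of joint policies of $M$. If the agents apply $\pi$ to their decoded observations, it equals $U_M(\pi)$.*

*Proof.* The pattern of $\bot$-tickets determines who is served in which round. For any such pattern, the urn draws give the served agents their coordinates of a sample $\mathbf o_t\sim\Omega(\cdot\mid s_t)$, because this law is symmetric. The ticket $y$ with which an agent is served is uniform and independent of $\mathbf o_t$. Hence so is the announcement $c=y+o_{i,t}$.

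We may therefore generate a real window in another order. First draw the pattern, the values of all non-serving tickets, and the announcements, independently of the state. Then draw $\mathbf o_t$, and set the serving ticket of agent $i$ to $c-o_{i,t}$.

(1) The view of agent $i$ is a function of the first draw and of $o_{i,t}$. If $o_{i,t}$ were uniform on $\mathbb Z_m$, its serving ticket would be uniform and independent of the announcement, and the view would have law $\Lambda$. Any law on $\mathbb Z_m$ is at most $m$ times the uniform law, which proves the claim.

(2) Let a seed $\omega$ collect the window types, the decoy views, and the first draws of the real windows. The seed can be drawn in advance, and it determines whether all blocks complete, an event of probability $p^L$.

Fix a seed in this event. The observations of agent $i$ up to the end of block $t$ are then a function of $o_{i,1},\dots,o_{i,t}$ alone. So the agents follow a joint policy $\pi^\omega$ of $M$, and states and decoded observations evolve as in $M$. The utility is thus the mean of $U_M(\pi^\omega)$ conditional on completion. If the agents apply $\pi$ to their decoded observations, then $\pi^\omega=\pi$ for every such seed. $\square$

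**Lemma 6.** *Making all reports of a joint policy honest, while keeping its $A_k$-components, does not decrease its utility in $M'$.*

*Proof.* Couple the two runs so that they agree until the first lie, disregarding idle and stopped steps. Let $e_{\rm real}$ and $e_{\rm decoy}$ be the probabilities that this lie occurs in a real window and in a decoy.

The honest run pays within $[-B,B]$. A first lie in a real window gains at most $2B$, and a first lie in a decoy loses at least $\zeta B$. The total gain is at most $B(2e_{\rm real}-\zeta e_{\rm decoy})$.

Consider a window that is not idle, and condition on a past without a lie or a stop, before the window's type is drawn. Let $F_i$ be the set of views during which agent $i$, given its own past, would lie at some point. This set is the same for both types of window.

If the window is real, the first lie occurs in it exactly when the honest run gives some agent $i$ a view in $F_i$. By Lemma 5(1), this has probability at most $m\sum_i\Lambda(F_i)$. If the window is a decoy, the probability is $\Lambda(\bigcup_iF_i)\ge\frac1N\sum_i\Lambda(F_i)$. Summing over pasts and windows gives
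$$e_{\rm real}\le\frac{\eta}{1-\eta}\,mN\,e_{\rm decoy}\le\frac\zeta3\,e_{\rm decoy}.$$
The gain is therefore not positive. $\square$

**Theorem 6.** *For every $0<\varepsilon\le1$, every counting model $M$ has a conversion $\hat M$ with price at most $1+\varepsilon$, with $m+1$ observations and $|A_k|(m+1)$ actions for partition $k$, and with horizon*
$$O\big(\tau mN^2\varepsilon^{-1}\log^2(N\tau/\varepsilon)\big).$$
*For fixed $K$, $A_k$, $O_k$, its number of states is polynomial in $N$, $\tau$, $|S|$, and $1/\varepsilon$. Every joint policy of $M$ translates into one of $\hat M$ with the same utility. Every joint policy of $\hat M$ translates, using a random seed, into one of $M$ whose utility is at least as high on average over the seed.*

*Proof.* Take $\zeta=\varepsilon/7$ and apply Lemma 3 to $M'$ with parameter $\zeta$. Lemmas 5 and 6 give both translations, and hence equality of the maximum expected utilities. The price is at most $(1+\zeta)^3\le1+\varepsilon$, and the horizon is $2+LG(2\ell+1)$.

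A state of $M'$ holds the time, a state of the staged model, a phase flag, the symbol on display, and either the urns or the decoy data. The urns have at most $(N+1)^{Km}$ configurations. A decoy needs only the number of unserved virtual agents and the status of virtual agent $1$. Lemma 3 multiplies the count by a polynomial in $N$. $\square$

### 3.5 DISCUSSION

**Normalisation.** Suppose the product defining $T$ sums to one for every joint action without being normalised. Fix a state and the actions of all but two agents of one partition. If these two play $a$ and $b$, the transition probabilities have the form $u_a(s')u_b(s')$ for nonnegative vectors $u_a$. Thus $\langle u_a,u_b\rangle=1$ for all $a,b$, and so $\|u_a-u_b\|^2=0$. The two actions have no effect on the state. Normalisation is therefore needed for a partition of two or more agents to control anything.

**Representative Policies.** Lemma 3 of Braun et al. [2022] states that one policy per partition suffices in an isomorphic model. Its proof compares unnormalised potentials, and the statement fails under Definition 1.

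Take two agents with two actions and a start state with three successors, whose potentials for the two actions are $(1,1)$, $(2,\frac12)$, and $(\frac12,2)$. Let only the first successor pay $1$. Equal actions earn $4/21$, whereas different actions earn $1/3$. Theorem 1 shows that this is general: the utilities of any counting model are those of an isomorphic model. Policy counting [Karabulut and Braun, 2026] applies to both classes.

**Expressiveness.** Braun et al. observe that the DecTiger benchmark has an isomorphic sensor but transitions and rewards that do not factorise. By Lemmas 2 and 3, it has a silent conversion of price $1+\varepsilon$.

For a single partition of 64,000 agents, the partition size in their nanoscale example, one binary observation can force a silent price of at least $2^{63999}-1$. For every such sensor, however, $\delta<318$, and the interactive price is $1+\varepsilon$.

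**Scope.** Our size bounds count states and table entries. We do not analyse the bit lengths of the potentials, and we do not claim that the state counts are optimal. The lower bounds use only independence of the sensor and hold for arbitrary transitions and rewards. For $K\ge2$, they do not cover isomorphic sensors that couple different partitions.

Theorem 5 assumes that reports do not depend on $\pi$. Some such restriction is necessary: agents could name their entire policies, and Lemmas 2 and 3 could be applied to the table of all utilities. That construction needs doubly exponentially many actions in $\tau$ and evaluates every counted policy in advance. The conversions above do neither.

## 4 CONCLUSION & FUTURE WORK

Under normalised semantics, count-conversion can be reversed by adding hidden states. Transitions and rewards cost an arbitrarily small increase in scale. The cost of the sensor depends on what the agents may do. In the worst case over models with a given sensor law, it is $\sigma^{\tau-1}$ if they stay silent, and $\delta^{\tau-1}$ up to a factor $O(m\tau)$ if they attach reports to their actions. With polynomially many extra rounds, it is at most $1+\varepsilon$.

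Open problems include the order of the approximate silent price, which for one observation step lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$, and the least number of extra rounds that achieves a constant price.
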